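\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}

\title{\textbf{Learning the Curvature at the Optimum: Optimal Initialization of Adaptive Sample Size Quasi-Newton Methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Adaptive sample size quasi-Newton methods compute one Hessian from a small sample and reuse it for the rest of training. The existing guarantee needs at least $\kappa^2$ samples for this step, where $\kappa$ is the condition number. We determine, up to logarithmic factors, how good a preconditioner any procedure can learn from $m$ samples. We consider regularized losses of linear predictors whose derivatives of orders $3$ to $k+1$ are dominated by the second derivative. Let $r$ be the effective dimension and $\nu$ the ratio of gradient noise to curvature. For $m\gtrsim\nu\kappa$, the minimax condition number, after discarding $q$ eigenvalues at each end of the spectrum, is
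\[
1+\frac{r}{q+1}\Big(\frac{\nu\kappa}{m}\Big)^{k}.
\]
When $\nu=\mathcal O(1)$ and $r\asymp\kappa$, a constant condition number therefore costs $\kappa^{3/2}$ samples for generalized self-concordant losses. For logistic regression it costs at most $\kappa^{1+\epsilon}$ samples, although the Hessian at the empirical risk minimizer still needs $\kappa^{3/2}$. The optimal rate is attained by a debiased stochastic gradient method. We also show that the adaptive sample size BFGS method works unchanged from $\kappa^{3/2}$ initial samples, and that a variant with the new initialization works from $\kappa^{1+1/k}$.
\end{abstract}

\section{Introduction}

Second-order methods for empirical risk minimization (ERM) converge at a rate that is independent of the condition number $\kappa$ once they hold a good approximation of the Hessian at the solution. Such a matrix is expensive to form on a large dataset, so one would like to learn it once, from as few samples as possible.

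Adaptive sample size methods offer a natural way to do this. They solve a sequence of ERM problems of geometrically growing size, and start each one from the previous solution. Ada Newton \cite{adanewton} forms a new Hessian in every phase. The AdaQN method of Jin and Mokhtari \cite{jm} forms a single Hessian from the first $m_0$ samples, and then takes three unit BFGS steps each time the sample is doubled. Its analysis requires $m_0=\Omega(\max\{d,\kappa^2s\log d\})$, where $d$ is the dimension and $s\in[1,d]$ depends on the data. Much smaller values work in their experiments. They leave open whether the requirement can be lowered, and whether hard instances force a large initial sample.

The difficulty is that the optimum is unknown. At a \emph{given} point, $\mathcal O(\kappa\log d)$ samples approximate the Hessian within a constant factor \cite{tropp}, which settles the quadratic case. For other losses, the usual argument waits until the empirical minimizer enters the Dikin ellipsoid, a region around the optimum on which all Hessians are comparable. This takes about $\nu\kappa r$ samples \cite{mobr}, where $r$ is the effective dimension and $\nu$ compares the gradient noise with the curvature. That number can be $\kappa^2$ even when $\nu=1$. An analogous condition appears for fixed designs \cite{jun}, and dimension-free uniform concentration of Hessians for bounded features also leads to $\kappa^2$ \cite{spag}. Nearly linear sample sizes are known under sub-Gaussian conditions that hold on a whole neighborhood of the optimum \cite{ob}. For general bounded features, to our knowledge, the sample complexity was only known to lie between $\kappa$ and $\nu\kappa r$.

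In this paper, we close this gap and find the learning curve that leads up to the threshold. The answer depends on the number of derivatives of the loss that are controlled. We index this by an order $k\ge2$. The case $k=2$ is generalized self-concordance \cite{bach}, and the logistic loss has every order. Theorem~\ref{thm:curve} shows that, up to logarithmic factors, the best condition number obtainable from $m$ samples is $1+r(\nu\kappa/m)^k$. The lower bound holds for all estimators, with unlimited computation.

A quasi-Newton method can repair a few wrong directions by low-rank updates, so we also allow $q$ outlying eigenvalues at each end of the spectrum. This divides the second term by $q+1$ and no more. In Theorem~\ref{thm:adaqn} we turn these sample sizes into guarantees for adaptive sample size BFGS, keeping its $6N$ gradient computations and its single matrix inversion. Table~\ref{tab} compares the requirements.

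\begin{table}[t]
\centering
\caption{Samples needed for the initial Hessian, up to logarithmic factors.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
 & general bound & $\nu=1$, $r\asymp\kappa$\\ \hline\hline
AdaQN, analysis of \cite{jm} & $\max\{d,\kappa^2s\}$ & at least $\kappa^2$\\ \hline
Dikin ellipsoid argument \cite{mobr} & $\nu\kappa r$ & $\kappa^2$\\ \hline
AdaQN unchanged (Theorem~\ref{thm:adaqn}(a)) & $\nu\kappa r^{1/2}$ & $\kappa^{3/2}$\\ \hline
Debiased initialization (Theorem~\ref{thm:adaqn}(b)) & $\nu\kappa r^{1/k}$ & $\kappa^{1+1/k}$\\ \hline
Lower bound for all estimators (Theorem~\ref{thm:curve}) & $\nu\kappa r^{1/k}$ & $\kappa^{1+1/k}$\\ \hline
\end{tabular}
\end{table}

Several of our tools come from high-dimensional statistics. The exponent $3/2$ is familiar from expansions of M-estimators \cite{portnoy,mammen,lin}, and the proof of Theorem~\ref{thm:adaqn}(a) uses an expansion of that kind. Removing bias by Taylor expansions in independent copies of an estimator is a standard approach to smooth functionals \cite{robins,kl,ck}. Lower bounds by priors with matching moments go back to \cite{lns,cl}. Our stochastic iteration is related to the averaged iteration on a quadratic model in \cite{bm}.

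The bounds for smooth functionals use derivatives of the functional in a fixed norm, on a region that contains a preliminary estimator. Here that norm is the unknown object, and the Hessian at a preliminary estimator may be wrong by a large factor. The main new step in the upper bound is a localized correction that contracts the excess risk from any starting point. The main new step in the lower bound is a construction that turns statistically invisible shifts of the optimum into large changes of curvature in many directions.

\section{Problem formulation}

A sample $z$ consists of a feature vector $x\in\mathbb R^d$ with $\|x\|\le1$ and a convex function $\ell:\mathbb R\to\mathbb R$, which encodes the label. Its loss is
\[
f(w;z)=\ell(x^\top w)+\frac{\mu}{2}\|w\|^2,\qquad \kappa:=1/\mu\ge2 .
\]
Samples are independent and identically distributed. The expected risk $R(w)=\E f(w;z)$ is assumed finite, and $R_n$ denotes the average loss of the first $n$ samples. Their minimizers are $w^*$ and $w_n^*$. We write
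\[
t^*=x^\top w^*,\quad h=\ell''(t^*),\quad H=\nabla^2R(w^*)=\E[hxx^\top]+\mu I,\quad \Sigma=\E[\ell'(t^*)^2xx^\top].
\]

\begin{assumption}\label{as:1}
For an integer $k\ge2$ and a constant $B\ge1$, every $\ell$ is $k+1$ times continuously differentiable, with $0\le\ell''\le1$ and $|\ell^{(j)}|\le B\ell''$ for $3\le j\le k+1$.
\end{assumption}

\begin{assumption}\label{as:2}
Almost surely $|\ell'(t^*)|\le1$. Moreover, for some $\nu,r\in[1,\kappa]$,
\[
\Sigma\preceq\nu H,\qquad \tr(H^{-1}\Sigma)\le\nu r,\qquad \tr\big(H^{-1}\E[hxx^\top]\big)\le r .
\]
\end{assumption}

The logistic loss satisfies Assumption~\ref{as:1} for every $k$ with some constant $B_k\ge1$, since each higher derivative is $\ell''$ times a polynomial in the sigmoid. We impose no positive lower bound on $\ell''$ and no further condition on the law of $x$. Appendix~\ref{app:param} discusses $\nu$ and $r$.

For a positive definite matrix $P$, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $P^{-1}H$. For an integer $0\le q<d/2$, define
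\[
\cond_q(P):=\lambda_{q+1}/\lambda_{d-q}\ \ge1 .
\]
Thus $\cond_0(P)$ is the condition number after preconditioning with $P$. If $P'$ is positive definite and $P'-P$ has rank at most $q$, the Courant--Fischer formula gives
\begin{equation}\label{eq:rank}
\cond_0(P')\ge\cond_q(P).
\end{equation}

Fix $d,k,B,\kappa,\nu,r$. An estimator knows these parameters, sees $m$ samples in full, may randomize, and returns a positive definite matrix $P$. Let $K^*(m,q)$ be the infimum of the numbers $K$ for which some estimator achieves $\cond_q(P)\le K$ with probability at least $0.9$ on every problem satisfying Assumptions~\ref{as:1}--\ref{as:2}.

\paragraph{Notation} We write $\|v\|_A^2=v^\top Av$, and $\|X\|_p$ for the $L^p$ norm of a real random variable. The symbol $\E_z$ is the expectation over a fresh sample, with everything else fixed. The positive constants $c,C$ depend only on $k$ and $B$, and may change from line to line.

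\section{Algorithm}

\paragraph{Quasi-Newton methods} A unit BFGS step on $R_n$ replaces the pair $(w,G)$ by
\[
w^+=w-G\nabla R_n(w),\qquad
G^+=\Big(I-\frac{sy^\top}{s^\top y}\Big)G\Big(I-\frac{ys^\top}{s^\top y}\Big)+\frac{ss^\top}{s^\top y},
\]
where $s=w^+-w$ and $y=\nabla R_n(w^+)-\nabla R_n(w)$. If $s=0$, nothing changes.

Let $N/m_0$ be a power of two. AdaQN \cite{jm} takes a point $w_{m_0}$ and computes $G_0=\nabla^2R_{m_0}(w_{m_0})^{-1}$. For $n=2m_0,4m_0,\dots,N$, it obtains $w_n$ by three unit BFGS steps on $R_n$, starting from $(w_{n/2},G_0)$. These phases use at most $6N$ gradients of single losses.

\subsection{Debiased initialization}

The curvature of a sample depends on $w$ only through $x^\top w$. The centered noise in an estimate of $w^*$ may have a large norm, but it is nearly orthogonal to any given feature, so it is harmless. The bias can be much smaller in norm and still do damage, because it may align with features that carry the curvature. Our initialization is designed to reduce the bias.

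The bias of a stochastic gradient iteration comes from the nonlinear part of $\ell'$. We expand $\ell'$ around an earlier estimate $W_0$ and replace each higher power of $x^\top(w-W_0)$ by a product over independent copies of $W_0$. We call these estimates \emph{anchors}. A pass of order $j=2$ has the single anchor $W_0$. A pass of order $j\in\{3,\dots,k\}$ has anchors $W_0,\dots,W_{j-1}$.

Given a sample and a point $w$, put $t=x^\top w$ and $t_i=x^\top W_i$. The correction to the slope $\ell'(t)$ is
\begin{equation}\label{eq:gamma}
\gamma=\chi\cdot\Bigg[\sum_{l=2}^{j-1}\frac{\ell^{(l+1)}(t_0)}{l!}\prod_{i=1}^{l}(t_i-t_0)-\Big(\ell'(t)-\ell'(t_0)-\ell''(t_0)(t-t_0)\Big)\Bigg],
\end{equation}
where
\[
\chi=\min\Big\{1,\ \Big(2-\tfrac1\alpha\max\big\{|t-t_0|,\ \max_i|t_i-t_0|\big\}\Big)_+\Big\}.
\]
The cutoff $\chi$ switches the correction off for samples on which the predictions disagree. Those samples keep their original convex loss, which is why the method needs no accurate starting point.

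The parameters are a width $\alpha$, an integer $p$, a step size $\eta$ and a length $T$, chosen so that
\begin{equation}\label{eq:param}
0<\alpha\le c_0,\qquad p\ge C_0\log(\kappa/\alpha),\qquad \eta=\frac{c_0\alpha^2}{p\nu},\qquad T=\Big\lceil\frac{p\kappa}{\eta}\Big\rceil .
\end{equation}
Here $c_0$ is a small constant. The constant $C_0$ is then taken large enough that $p\ge4$, $2T\le2^p$ and $\kappa2^{-p}\le\alpha^{2k}\mu$. Algorithm~\ref{alg} lists the steps. Each sample is used once, at a cost of $\mathcal O(kd)$ arithmetic operations and $\mathcal O(k)$ derivatives of $\ell$.

\begin{algorithm}[t]
\caption{Debiased initialization}\label{alg}
\begin{algorithmic}[1]
\STATE \textsc{Pass}$(j;\text{anchors})$: set $w_0=0$. For $s=0,\dots,2T-1$, draw a fresh sample, evaluate \eqref{eq:gamma} at $w_s$, and set
\[
w_{s+1}=w_s-\eta\big[(\ell'(x^\top w_s)+\gamma)\,x+\mu w_s\big].
\]
Return $\frac1T\sum_{s=T}^{2T-1}w_s$.
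\STATE \textsc{Debias}$(2)$: set $W=0$, repeat $W\leftarrow\textsc{Pass}(2;W)$ a total of $p$ times, and return $W$.
\STATE \textsc{Debias}$(j)$ for $j\ge3$: obtain $W_0,\dots,W_{j-1}$ from independent runs of \textsc{Debias}$(j-1)$, and return $\textsc{Pass}(j;W_0,\dots,W_{j-1})$.
\STATE \textbf{Output:} $\hat w=\textsc{Debias}(k)$.
\end{algorithmic}
\end{algorithm}

To continue from $\hat w$ with BFGS, we use \emph{extended losses}. For a small constant $\theta$, let $\tilde\ell$ agree with $\ell$ on $[x^\top\hat w-\theta,\ x^\top\hat w+\theta]$. Outside this interval, let it be the second-order Taylor polynomial of $\ell$ at the nearer endpoint. Quadratic extensions of this kind are standard; see, for example, \cite{owen}.

\section{Convergence analysis}

Assumptions~\ref{as:1}--\ref{as:2} are in force throughout this section. We first make precise the separation of noise from bias. Put $\tau=\alpha/8$. A random vector $W$ is \emph{$\cE$-accurate} if $W=w^*+\xi+e$ for random vectors $\xi,e$ such that
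\begin{equation}\label{eq:noise}
\E\xi=0,\qquad \|y^\top\xi\|_p\le\tau\sqrt\mu\,\|y\|_{H^{-1}}\ \text{ for all }y\in\mathbb R^d,\qquad \E\|\xi\|_H^2\le\tau^2\mu r,
\end{equation}
and $\E[R(w^*+e)-R(w^*)]\le\cE$. In particular, $\|x^\top\xi\|_p\le\tau$ for every fixed $x$ in the unit ball.

\begin{proposition}\label{prop:pass}
Suppose \eqref{eq:param} holds. If the anchors of a pass of order $j$ are independent copies of an $\cE$-accurate vector, then its output is $C(\alpha^2\cE+\alpha^{2j}\mu r)$-accurate.
\end{proposition}

There is no smallness condition on $\cE$, so the proposition can be iterated from $W=0$. The Hessian at the resulting point is correct up to a constant factor and an additive error of small trace.

\begin{proposition}\label{prop:hess}
Under \eqref{eq:param}, Algorithm~\ref{alg} uses at most $Cp^3\nu\kappa/\alpha^2$ samples, and $\hat w$ is $C\alpha^{2k}\mu r$-accurate. For each $\theta\in[\alpha,1]$, with probability at least $0.99$ there is a matrix $M\succeq0$ such that
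\[
H\preceq e^{B\theta}\nabla^2R(\hat w)+M,\qquad \nabla^2R(\hat w)\preceq e^{B\theta}H+M,\qquad \tr M\le C\theta^{-2}\alpha^{2k}\mu r .
\]
\end{proposition}

Next we show that no estimator can do substantially better.

\begin{proposition}\label{prop:lower}
Suppose $B\ge B_k$ and $r\le\min\{d,\kappa/(2\nu)\}$. Let $L=\lceil\log(20r)\rceil$ and $m\ge\nu\kappa L$. For every estimator $P$ based on $m$ samples and every $0\le q<d/2$, there is a problem on which, with probability at least $0.8$,
\[
\cond_q(P)\ge\frac{c}{L^{k+2}}\cdot\frac{r}{q+1}\Big(\frac{\nu\kappa}{m}\Big)^k .
\]
\end{proposition}

The Hessian at the empirical risk minimizer does not benefit from higher smoothness, as the next result shows.

\begin{proposition}\label{prop:erm}
For every $K\ge1$ there is $c_K>0$ such that the following holds for all large $\kappa$. There is a logistic regression problem with offsets, having $\nu=1$ and $r=\kappa$, on which $\cond_0(\nabla^2R_m(w_m^*))>K$ with probability at least $0.8$ whenever $\kappa\le m\le c_K\kappa^{3/2}$.
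\end{proposition}

Propositions~\ref{prop:hess} and~\ref{prop:lower} lead to our main theorem.

\begin{theorem}\label{thm:curve}
Let $\lambda=\log(dm)$, $m\ge C\nu\kappa\lambda^3$ with $m\geq 3$, and $0\le q<d/2$. Then
\[
K^*(m,q)\le C\Big(1+\lambda^{3k}\,\frac{r}{q+1}\Big(\frac{\nu\kappa}{m}\Big)^k\Big).
\]
This bound is attained by an empirical Hessian at the output of Algorithm~\ref{alg}, plus a multiple of the identity. If $B\ge B_k$ and $r\le\min\{d,\kappa/(2\nu)\}$, then also
\[
K^*(m,q)\ge c\Big(1+\lambda^{-k-2}\,\frac{r}{q+1}\Big(\frac{\nu\kappa}{m}\Big)^k\Big).
\]
\end{theorem}

In particular, up to logarithmic factors, $\boxed{\nu\kappa r^{1/k}}$ samples are necessary and sufficient for a constant condition number. The same number of samples is enough to start the adaptive sample size scheme.

\begin{theorem}\label{thm:adaqn}
Let $N\ge3$ and $\lambda=\log(dN)$. Each of the following holds with probability at least $0.9$.
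\begin{enumerate}
\item[(a)] Suppose $m_0\ge C\nu\kappa\sqrt r\,\lambda^2$ and $R_{m_0}(w_{m_0})-R_{m_0}(w^*_{m_0})\le1/(4m_0)$. Then AdaQN satisfies $R_n(w_n)-R_n(w_n^*)\le\nu r/n$ in every phase, and $R(w_N)-R(w^*)\le C\nu r/N$.
\item[(b)] Suppose $m_0\ge C\nu\kappa r^{1/k}\lambda^3$ and $N\ge m_0\lambda$. Run Algorithm~\ref{alg} on $m_0$ separate samples, with $p=\lceil C\lambda\rceil$ and $\alpha^2=Cp^3\nu\kappa/m_0$. Then run AdaQN on the extended losses from $w_{m_0}=\hat w$. Its output satisfies $\|w_N-w^*\|_H^2\le C\nu r/N$. If $N\ge\nu\kappa r$, then also $R(w_N)-R(w^*)\le C\nu r/N$.
\end{enumerate}
In both cases the cost after initialization is at most $6N$ gradients, $m_0$ Hessians, one matrix inversion and $\mathcal O(\log N)$ matrix-vector products.
\end{theorem}

\begin{remark}\normalfont
Each BFGS or DFP update changes the matrix by rank at most two. By \eqref{eq:rank}, the lower bound with $q=2t$ therefore applies to the matrix obtained after $t$ updates, even if they use exact gradients of $R$. Up to logarithmic factors, reaching a constant condition number from $m$ initial samples takes at least $r(\nu\kappa/m)^k$ updates in the worst case.
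\end{remark}

\begin{remark}\normalfont
The proof of Theorem~\ref{thm:adaqn}(a) uses $r$ only through $\tr(H^{-1}\Sigma)\le\nu r$. This trace is at most $\kappa$, so $m_0\ge C\sqrt\nu\,\kappa^{3/2}\lambda^2$ always suffices. This is never more than $C\kappa^2\lambda^2$. It depends on $d$ only logarithmically and does not involve the parameter $s$ of \cite{jm}. We do not use \cite[Proposition~1]{jm}, whose proof treats $w_m$ as independent of the first $m$ samples.
\end{remark}

\section{Discussion and future work}

We determined how well the Hessian at the optimum can be learned from a given number of samples. For losses of finite smoothness, this is polynomially harder than estimating the Hessian at a known point. It is also polynomially easier than entering the Dikin ellipsoid. For generalized self-concordant losses, the initialization already used by AdaQN reaches a constant condition number at the optimal sample size. For smoother losses, including the logistic loss, debiasing saves a polynomial factor.

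Our results concern ridge-regularized losses of linear predictors. This covers the experiments in \cite{jm}, but not every loss admitted by the assumptions there. The lower bound restricts the quality of the matrix, and does not bound the running time of methods that manage without a good one. The hard instances have controlled gradient noise but are misspecified, and well-specified models may need fewer samples. Our constants grow rapidly with $k$, and we have not tested the initialization numerically. Our bounds also leave open whether the factor $r^{\epsilon}$ for logistic regression can be replaced by logarithms.

\appendix
\section*{Appendix}

\section{Proof of the propositions and the main theorems}

We begin with four lemmas. The first collects two known inequalities.

\begin{lemma}\label{lem:conc}
(a) \cite[Theorem 6.1.1]{tropp} Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|\le b$. Suppose $\|\sum_i\E X_iX_i^\top\|$ and $\|\sum_i\E X_i^\top X_i\|$ are at most $v$. Then for $t>0$,
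\[
\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
\]
(b) \cite[Theorem 4.1]{pinelis} For real martingale differences $X_s$ and $p\ge2$,
\[
\Big\|\sum_sX_s\Big\|_p\le C\sqrt p\,\Big\|\sum_s\E[X_s^2\mid\mathcal F_{s-1}]\Big\|_{p/2}^{1/2}+Cp\,\Big\|\max_s|X_s|\Big\|_p .
\]
\end{lemma}

Fix $w$, and conjugate the matrices $\ell''(x^\top w)xx^\top$ by $\nabla^2R(w)^{-1/2}$. They then have norm at most $\kappa$ and second moment at most $\kappa I$. By part (a), if $n\ge\kappa\log(2d/\delta)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:hessconc}
\big\|\nabla^2R(w)^{-1/2}\,\nabla^2R_n(w)\,\nabla^2R(w)^{-1/2}-I\big\|\le C\sqrt{\kappa\log(2d/\delta)/n}.
\end{equation}

For a fixed sample, define
\[
D(t,\Delta)=\ell(t+\Delta)-\ell(t)-\ell'(t)\Delta,\qquad S(t,\Delta)=\big(\ell'(t+\Delta)-\ell'(t)\big)\Delta .
\]
Convexity gives $0\le D\le S$. Since $\nabla R(w^*)=0$,
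\begin{equation}\label{eq:excess}
R(w^*+e)-R(w^*)=\E_zD(t^*,x^\top e)+\tfrac\mu2\|e\|^2 .
\end{equation}

\begin{lemma}\label{lem:sc}
For all real $t,\Delta$ we have $\ell''(t+\Delta)\le e^{B|\Delta|}\ell''(t)$. With $h_{\max}=\max\{\ell''(t),\ell''(t+\Delta)\}$,
\[
D(t,\Delta)\ge c\,h_{\max}\min\{\Delta^2,1\},\qquad S(t,\Delta)\ge c\,h_{\max}\min\{\Delta^2,|\Delta|\}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $|\ell'''|\le B\ell''$ and Gr\"onwall's inequality. For the others, by symmetry let $\Delta>0$. Then $D=\int_0^\Delta(\Delta-u)\ell''(t+u)\,du$ and $S=\Delta\int_0^\Delta\ell''(t+u)\,du$. Restrict the integrals to the subinterval of length $\min\{\Delta,1\}$ at the endpoint where $\ell''$ equals $h_{\max}$. There $\ell''\ge e^{-B}h_{\max}$.
\end{proof}

\begin{lemma}\label{lem:gamma}
Fix a sample. Let $t'$ and all $t_i'$ lie within $\alpha/2$ of $t^*$. Let $t=t'+\Delta$ and $t_i=t_i'+\Delta_i$, with arbitrary real $\Delta,\Delta_i$. Let $\gamma$ and $\gamma'$ be the values of \eqref{eq:gamma} at the unprimed and primed arguments. If $\alpha\le c_0$, then
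\[
|\gamma-\gamma'||\Delta|+(\gamma-\gamma')^2\le\tfrac1{16}S(t',\Delta)+C\alpha^2\sum_iD(t^*,\Delta_i).
\]
\end{lemma}

\begin{proof}
Write $S=S(t',\Delta)$ and $\mathcal D=\sum_iD(t^*,\Delta_i)$. The correction vanishes unless all its arguments are within $2\alpha$ of $t_0$. On that region, Assumption~\ref{as:1} bounds the bracket in \eqref{eq:gamma} by $C\alpha^2\ell''(t_0)$ and its partial derivatives by $C\alpha\ell''(t_0)$. The cutoff is $(2/\alpha)$-Lipschitz in the maximum norm. Hence $|\gamma|\le C\alpha^2\ell''(t)$ and $|\gamma'|\le C\alpha^2\ell''(t')$, and the correction has local Lipschitz constant at most $C\alpha\ell''(t_0)$. Three cases cover all possibilities.

First, suppose $|\Delta|$ and all $|\Delta_i|$ are at most $1$, and let $\bar\Delta$ be the largest of them. On the segment between the two tuples, $t_0$ stays within $2$ of $t^*$. So $|\gamma-\gamma'|\le C\alpha h\bar\Delta$. Lemma~\ref{lem:sc} gives $h\Delta^2\le CS$ and $h\bar\Delta^2\le C(S+\mathcal D)$. The left side is thus at most $C\alpha\sqrt{S(S+\mathcal D)}+C\alpha^2(S+\mathcal D)$, and Young's inequality gives the claim.

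Second, suppose $|\Delta|\ge1/2$. The bounds on $|\gamma|$ and $|\gamma'|$, together with Lemma~\ref{lem:sc}, show that the left side is at most $C\alpha^2S$.

Third, suppose $|\Delta|<1/2$ and $|\Delta_i|>1$ for some $i$. Then $|t-t_i|>1/2-\alpha>4\alpha$, so $\gamma=0$. The left side is at most $C\alpha^2h\le C\alpha^2\mathcal D$.
\end{proof}

\begin{lemma}\label{lem:bfgs}
There is an absolute constant $\epsilon_0\in(0,1/16]$ with the following property. Let $F$ be twice continuously differentiable, with $\|\nabla^2F-I\|\le\epsilon_0$ on a convex set $\cV$, and let $\nabla F(\hat v)=0$. Run unit BFGS from $(v_0,G_0)$, where $\|G_0-I\|\le2\epsilon_0$. Suppose $\cV$ contains $v_0$ and the closed ball about $\hat v$ of radius $\|v_1-\hat v\|$. Then each of the first three steps at least halves the distance to $\hat v$.
\end{lemma}

\begin{proof}
While the iterates stay in $\cV$, we have $v_{i+1}-\hat v=(I-G_iA)(v_i-\hat v)$ and $y=A's$. Here $A$ and $A'$ are averaged Hessians, so they lie within $\epsilon_0$ of $I$. The BFGS update is a smooth function of $(G,A',s/\|s\|)$ on the compact set where $\|G-I\|,\|A'-I\|\le1/2$. It equals $I$ when $G=A'=I$. Hence $\|G_{i+1}-I\|\le C\max\{\|G_i-I\|,\epsilon_0\}$. The constant is independent of the dimension, since the formula involves only products, sums and division by $s^\top A's/\|s\|^2\ge1/2$. For small $\epsilon_0$, induction gives $\|I-G_iA\|\le1/2$ for $i=0,1,2$, and the iterates remain in $\cV$.
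\end{proof}

\subsection{Proof of Proposition~\ref{prop:pass}}

Write $W_i=w^*+\xi_i+e_i$, with independent pairs $(\xi_i,e_i)$. We construct a centered linear recursion, show that its average satisfies \eqref{eq:noise}, and compare it with the algorithm on the same samples.

\paragraph{Step 1: the reference recursion.}
For a sample, let $\sigma_i$ be the projection of $x^\top\xi_i$ onto $[-\alpha/2,\alpha/2]$. Put $\bar t=t^*+\sigma_0$ and $\bar h=\ell''(\bar t)$. For anchors with $i\ge1$, define
\[
a_i=\sum_{l=\max\{i,2\}}^{j-1}\frac{\ell^{(l+1)}(\bar t)}{l!}(-\sigma_0)^{l-i}\prod_{i'=1}^{i-1}(\sigma_{i'}-\sigma_0).
\]
There are no such anchors when $j=2$. Define also
\[
b=\sum_{l=0}^{j-1}\frac{\ell^{(l+1)}(\bar t)}{l!}(-\sigma_0)^l-\ell'(t^*),\qquad
\psi(u)=\ell'(t^*)+\bar h\,x^\top u+\sum_{i\ge1}a_i\,x^\top\xi_i .
\]
Assumption~\ref{as:1}, Lemma~\ref{lem:sc} and Taylor's theorem give
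\begin{equation}\label{eq:coef}
h/2\le\bar h\le2h,\qquad |a_i|\le C\alpha h,\qquad |b|\le Ch|\sigma_0|^j .
\end{equation}

Call the sample \emph{good for $u$} if $|x^\top u|$ and all $|x^\top\xi_i|$ are at most $\alpha/2$. In that case $\chi=1$ at the arguments $t'=t^*+x^\top u$ and $t_i'=t^*+x^\top\xi_i$. Let $\gamma'$ be the correction at these arguments. The telescoping identity
\[
\prod_{i=1}^l(\sigma_i-\sigma_0)=(-\sigma_0)^l+\sum_{i=1}^l\sigma_i(-\sigma_0)^{l-i}\prod_{i'=1}^{i-1}(\sigma_{i'}-\sigma_0)
\]
then shows that
\begin{equation}\label{eq:ident}
\ell'(t')+\gamma'=\psi(u)+b .
\end{equation}

Using the samples of the pass, define
\[
u_0=0,\qquad u_{s+1}=u_s-\eta\big[\psi(u_s)x+\mu(w^*+u_s)\big],\qquad \xi^+=\frac1T\sum_{s=T}^{2T-1}u_s .
\]
Put $A=\E_z[\bar hxx^\top]+\mu I$ and $\Gamma_i=\E_z[a_ixx^\top]$. The vectors $\zeta_s=\psi(u_s)x-\E_z[\psi(u_s)x]$ are martingale differences. Since $\nabla R(w^*)=0$,
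\[
u_{s+1}=(I-\eta A)u_s-\eta\Big(\sum_{i\ge1}\Gamma_i\xi_i+\zeta_s\Big).
\]
By \eqref{eq:coef}, we have $H/2\preceq A\preceq2H$ and $\|H^{-1/2}\Gamma_iH^{-1/2}\|\le C\alpha$. Also $\mu I\preceq A\preceq2I$. The matrix $A$ depends only on $\xi_0$, and $\Gamma_i$ depends only on $\xi_0,\dots,\xi_{i-1}$.

\paragraph{Step 2: $\xi^+$ satisfies \eqref{eq:noise}.}
Condition on $\xi_0$ throughout this step. Each $u_n$ with $n\le2T$, and also $\xi^+$, has the form
\[
V=-\sum_sF_s\Big(\sum_{i\ge1}\Gamma_i\xi_i+\zeta_s\Big),
\]
where the $F_s\succeq0$ are polynomials in $A$ and $\bar F:=\sum_sF_s\preceq A^{-1}$. For $u_n$ we have $F_s=\eta(I-\eta A)^{n-1-s}\preceq\eta I$, with $s<n$. For $\xi^+$, averaging these matrices gives $F_s\preceq A^{-1}/T$. Each $\xi_i$ is centered and independent of $\Gamma_i$, so $\E V=0$.

Suppose that $\sup_{\|x\|\le1}\|x^\top u_s\|_p\le\tau$ for all $s$ occurring in $V$. We claim that
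\begin{equation}\label{eq:master}
\|y^\top V\|_p\le C\alpha\tau\sqrt\mu\,\|y\|_{H^{-1}}+C\Big(p\nu\sum_s\|F_sy\|_H^2\Big)^{1/2}+Cp\max_s\|F_sy\| .
\end{equation}
For the first term, note that $\|\Gamma_i\bar Fy\|_{H^{-1}}\le C\alpha\|y\|_{H^{-1}}$, and apply \eqref{eq:noise} to $\xi_i$ conditionally on $\Gamma_i$.

For the other two terms, \eqref{eq:coef} gives $\|\psi(u_s)\|_p\le|\ell'(t^*)|+Ch\tau$ for each fixed sample. By Minkowski's inequality and $\Sigma\preceq\nu H$,
\[
\big\|\E_z[\psi(u_s)^2(x^\top F_sy)^2]\big\|_{p/2}\le C\nu\|F_sy\|_H^2,\qquad \|y^\top F_s\zeta_s\|_p\le C\|F_sy\| .
\]
Taking the maximum of at most $2T\le2^p$ variables increases the largest $L^p$ norm by at most a factor $2$. Lemma~\ref{lem:conc}(b) now gives \eqref{eq:master}.

Take $V=u_n$ and $\|y\|\le1$. Then $\sum_s\|F_sy\|_H^2\le2\eta\,y^\top\bar FAy\le2\eta$ and $\|F_sy\|\le\eta$. The right side of \eqref{eq:master} is at most
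\[
C\alpha\tau+C\sqrt{p\nu\eta}+Cp\eta\le\tau
\]
when $c_0$ is small. By induction on $n$,
\begin{equation}\label{eq:iter}
\sup_{\|x\|\le1}\|x^\top u_n\|_p\le\tau\qquad\text{for all }n\le2T .
\end{equation}

Now take $V=\xi^+$. Then $\sum_s\|F_sy\|_H^2\le4\|y\|_{H^{-1}}^2/T$ and $\|F_sy\|\le\sqrt{2\kappa}\,\|y\|_{H^{-1}}/T$. Since $1/T\le\mu\eta$, the same calculation gives $\|y^\top\xi^+\|_p\le\tau\sqrt\mu\,\|y\|_{H^{-1}}$.

Finally, $\|\bar F\Gamma_i\xi_i\|_H\le C\alpha\|\xi_i\|_H$, and
\[
\E\|\zeta_s\|_{H^{-1}}^2\le C\,\E\big[(\ell'(t^*)^2+h)\|x\|_{H^{-1}}^2\big]\le C\nu r .
\]
Orthogonality of martingale differences yields $\E\|\xi^+\|_H^2\le C\alpha^2\tau^2\mu r+C\nu r/T\le\tau^2\mu r$. All these bounds are uniform in $\xi_0$, so they also hold unconditionally.

\paragraph{Step 3: comparison with the algorithm.}
Let $\delta_s=w_s-w^*-u_s$. For the sample used at step $s$, put
\[
t'=t^*+x^\top u_s,\qquad \Delta=x^\top\delta_s,\qquad S_s=S(t',\Delta),\qquad \varphi=\ell'(t')+\gamma-\psi(u_s),
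\]
where $\gamma$ is the correction used by the algorithm. Then
\[
\delta_{s+1}=\delta_s-\eta\big[\mu\delta_s+\big(\ell'(t'+\Delta)-\ell'(t')+\varphi\big)x\big].
\]
Since $\ell''\le1$, we have $(\ell'(t'+\Delta)-\ell'(t'))^2\le S_s$. Expanding the square and using $\eta\le1/6$ gives
\begin{equation}\label{eq:onestep}
\|\delta_{s+1}\|^2\le\|\delta_s\|^2-\tfrac32\eta\big(\mu\|\delta_s\|^2+S_s\big)+2\eta\big(|\varphi\Delta|+\varphi^2\big).
\end{equation}

Suppose the sample is good for $u_s$. Then $\varphi=\gamma-\gamma'+b$ by \eqref{eq:ident}. We have $|b\Delta|+b^2\le S_s/16+Ch\sigma_0^{2j}$. For $|\Delta|\le1$, this follows from $h\Delta^2\le CS_s$ and Young's inequality. For $|\Delta|>1$, it follows from $|b\Delta|\le C\alpha^2h|\Delta|\le C\alpha^2S_s$. Together with Lemma~\ref{lem:gamma}, this gives
\[
|\varphi\Delta|+\varphi^2\le\tfrac14S_s+C\alpha^2\sum_iD(t^*,x^\top e_i)+Ch\sigma_0^{2j}.
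\]
By \eqref{eq:excess}, $\E D(t^*,x^\top e_i)\le\cE$. Moreover, $\E[h\sigma_0^{2j}]\le\alpha^{2j-2}\E\|\xi_0\|_H^2\le\alpha^{2j}\mu r$.

If the sample is not good, we use $|\varphi|\le Y:=C(1+|x^\top u_s|+\sum_i|x^\top\xi_i|)$. This gives
\[
|\varphi\Delta|+\varphi^2\le\tfrac14\mu\|\delta_s\|^2+2\kappa Y^2 .
\]
By \eqref{eq:noise}, \eqref{eq:iter} and Markov's inequality, this case has probability at most $(k+1)4^{-p}$. Since $\|Y\|_4\le C$, the Cauchy--Schwarz inequality gives $\E[Y^2\mathbf 1_{\rm not\ good}]\le C2^{-p}$.

Put $U=C(\alpha^2\cE+\alpha^{2j}\mu r)$, and recall that $\kappa2^{-p}\le\alpha^{2k}\mu$. Taking expectations in \eqref{eq:onestep}, we obtain
\[
\E\|\delta_{s+1}\|^2\le\E\|\delta_s\|^2-\eta\,\E\big[\mu\|\delta_s\|^2+S_s\big]+\eta U .
\]
We have $\|\delta_0\|=\|w^*\|\le\kappa$, because $\mu w^*=-\E[\ell'(t^*)x]$. Hence $\E\|\delta_T\|^2\le e^{-p}\kappa^2+\kappa U\le C\kappa U$. Summing over the second half of the pass and using $\eta T\ge\kappa$,
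\[
\frac1T\sum_{s=T}^{2T-1}\E\big[\mu\|\delta_s\|^2+S_s\big]\le CU .
\]

It remains to pass from $S_s$ to the excess risk. For a good sample, Lemma~\ref{lem:sc} gives $D(t^*,\Delta)\le S(t^*,\Delta)\le2S_s$. For any sample, $\ell''\le1$ gives
\[
S(t^*,\Delta)\le S_s+2|x^\top u_s||\Delta|\le S_s+\mu\|\delta_s\|^2+\kappa Y^2 .
\]
By \eqref{eq:excess},
\[
\E[R(w^*+\delta_s)-R(w^*)]\le2\,\E\big[\mu\|\delta_s\|^2+S_s\big]+C\kappa2^{-p}.
\]
The output of the pass is $w^*+\xi^++e^+$, where $e^+=\frac1T\sum_{s=T}^{2T-1}\delta_s$. Convexity of $R$ gives $\E[R(w^*+e^+)-R(w^*)]\le CU$. \qed

\subsection{Proof of Proposition~\ref{prop:hess}}

Let $n_j$ be the number of samples used by \textsc{Debias}$(j)$. Then $n_2=2Tp$ and $n_j=jn_{j-1}+2T$. Hence $n_k\le CpT\le Cp^3\nu\kappa/\alpha^2$.

The vector $0$ is $\kappa^2$-accurate, with $\xi=0$. We may assume that the factor $C\alpha^2$ in Proposition~\ref{prop:pass} is at most $1/4$. After $p$ passes of order two, the accuracy is $4^{-p}\kappa^2+C\alpha^4\mu r\le C\alpha^4\mu r$. By induction on $j$, the output of \textsc{Debias}$(j)$ is $C\alpha^{2j}\mu r$-accurate.

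Write $\hat w=w^*+\xi+e$, and define
\[
M=\E_z\Big[\big(h+\ell''(x^\top\hat w)\big)\,\mathbf 1\{|x^\top(\hat w-w^*)|>\theta\}\;xx^\top\Big].
\]
The two matrix inequalities follow from Lemma~\ref{lem:sc}. If $|x^\top(\hat w-w^*)|>\theta$ and $|x^\top\xi|\le\alpha/2$, then $|x^\top e|>\theta/2$. In that case Lemma~\ref{lem:sc} gives $h+\ell''(x^\top\hat w)\le C\theta^{-2}D(t^*,x^\top e)$. The event $|x^\top\xi|>\alpha/2$ has probability at most $4^{-p}\le\alpha^{2k}\mu$. By \eqref{eq:excess}, $\E\tr M\le C\theta^{-2}\alpha^{2k}\mu r$, and Markov's inequality finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Put $J=200(q+1)$ and $\omega=\sqrt{\nu\kappa/(100mL)}$, so that $\omega L\le1/10$. Since $\cond_q\ge1$, we may assume $r\ge3J$. Let $n_0$ be the largest even integer with $J(n_0+1)\le r$. Then $n_0\ge r/(3J)$. We use $J$ disjoint blocks of coordinates. Each block has $n_0$ \emph{ordinary} coordinates, arranged in pairs, and one \emph{probe} coordinate.

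\paragraph{Step 1: the optimum encodes a parity.}
Let $\beta=\pi^{-k}/4$, and let $\Phi$ satisfy
\[
\Phi'(t)=t/2-\beta\omega^k\cos(\pi t/\omega).
\]
Then $1/4\le\Phi''\le3/4$, and $|\Phi^{(j)}|\le1/4$ for $3\le j\le k+1$.

Each ordinary coordinate $i$ carries a hidden integer $Z_i$ with $|Z_i|\le L$. The two coordinates of a pair carry opposite integers. All integers in a block have the same parity, and we call the block even or odd accordingly. For each ordinary coordinate $i$, with probability $\nu\mu$ the sample is
\[
x=\mathbf e_i,\qquad \ell(t)=\Phi(t)/\nu-yt/2,\qquad y\in\{-1,1\},\qquad \E y=3\omega Z_i/\nu .
\]
If these were the only nonzero features, the optimal coordinate $w_i^\circ$ would solve $\Phi'(t)+t=\frac32\omega Z_i$. By the intermediate value theorem, there is $\rho\in[\frac12\beta\omega^k,\frac23\beta\omega^k]$ with $\frac32\rho=\beta\omega^k\cos(\pi\rho/\omega)$. Substitution shows that
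\[
w_i^\circ=\omega Z_i+(-1)^{Z_i}\rho .
\]
For a block, let $u=n_0^{-1/2}\sum_i\mathbf e_i$, summed over its ordinary coordinates. The terms $\omega Z_i$ cancel in pairs. So $u^\top w^\circ$ equals $\rho\sqrt{n_0}$ in an even block and $-\rho\sqrt{n_0}$ in an odd block.

\paragraph{Step 2: the parity controls the curvature.}
Put $\Lambda=n_0\rho^2/L^2$. Then
\[
\Lambda\ge\frac{c}{L^{k+2}}\cdot\frac r{q+1}\Big(\frac{\nu\kappa}m\Big)^k,
\]
so it suffices to prove $\cond_q(P)\ge c\Lambda$. We may assume $\Lambda\ge2$.

For each block, with probe coordinate $\mathbf e_0$, add samples of total probability $\Lambda\mu$ of the form
\[
x=u/\sqrt\Lambda\pm\mathbf e_0/2,\qquad \ell(t)=\log(1+e^{-t-L}),
\]
with a uniform sign. The probabilities used so far sum to at most $\nu\mu r+\mu r\le1$. Put the remaining mass on $x=0$, with the logistic loss.

By symmetry, the probe coordinates of $w^*$ vanish. The probe loss has slope in $(-1,0)$, and $t\mapsto\Phi'(t)+t$ has derivative at least $1$. The optimality conditions therefore give
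\[
0\le w_i^*-w_i^\circ\le\sqrt{\Lambda/n_0}=\rho/L .
\]
Consequently, probe samples have $t^*+L\in[0,1]$ in an odd block and $t^*+L\ge2L$ in an even block. Their curvature $h$ is at least $1/6$ in the first case and at most $e^{-2L}\le1/\Lambda$ in the second. On the span of the $J$ probe coordinates, the quadratic form $H$ is diagonal, with entries $\mu(1+\Lambda h/4)$. These entries are
\begin{equation}\label{eq:probe}
\text{at least }\Lambda\mu/24\ \text{ for odd blocks},\qquad \text{at most }2\mu\ \text{ for even blocks}.
\end{equation}

We check the assumptions. Assumption~\ref{as:1} holds by construction. We have $|w_i^*|\le1/5$, so $|\ell'(t^*)|\le1$ for every sample. The ordinary samples contribute at most $\nu\mu I$ to $\Sigma$. The probe samples satisfy $\ell'(t^*)^2=e^{-t^*-L}h\le h$. Hence $\Sigma\preceq\nu H$. Both trace bounds follow, because at most $r$ coordinates are used.

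\paragraph{Step 3: the parities are invisible.}
Draw the parities of the blocks independently and uniformly. Independently for each pair, draw $Z=X-L$ with $X\sim\mathrm{Bin}(2L,1/2)$, conditioned on $Z$ having the parity of the block. Give the pair the integers $(Z,-Z)$. Since $\E[(-1)^XX^l]=0$ for $0\le l<2L$, the two conditional laws of $Z$ have equal moments of all orders below $2L$.

The law of the features does not depend on the hidden integers, so we condition on the features. Suppose a given pair is observed $n$ times, and flip the labels of its second coordinate. Given $Z$, these $n$ labels are independent with mean $a=3\omega Z/\nu$. Here $|a|\le\bar a:=3\omega L/\nu$. Their density with respect to the uniform law on $\{-1,1\}^n$ is
\[
\E\prod_{i=1}^n(1+ay_i)=\sum_{I\subseteq\{1,\dots,n\}}\E[a^{|I|}]\prod_{i\in I}y_i .
\]
The products are orthonormal. So the total variation distance between the even and odd laws is at most $\big(\sum_{l\ge2L}\binom nl\bar a^{2l}\big)^{1/2}$.

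Now $\E\binom nl\le(2em\nu\mu/l)^l$. For $l\ge2L$ we have $2em\nu\mu\bar a^2/l\le9e/100<1/4$. By Jensen's inequality, the expected distance is at most $2\cdot4^{-L}$. There are at most $r/2$ pairs, and $r4^{-L}\le1/20$. Thus, for every choice of parities, the law of the data is within $1/20$ of its law when all blocks are even. At the cost of probability $1/20$, we may treat $P$ as independent of the parities.

\paragraph{Step 4: no fixed matrix fits random parities.}
Fix $P$, and restrict all quadratic forms to the span of the probe coordinates. Let $\Pi_-$ and $\Pi_+$ project onto the lower and upper halves of an eigenbasis of the restricted form $P$. Let $\vartheta>0$ separate the corresponding eigenvalues. Let $\Pi_{\rm o}$ and $\Pi_{\rm e}$ project onto the probe coordinates of the odd and even blocks.

Each of $\tr(\Pi_-\Pi_{\rm o})$ and $\tr(\Pi_+\Pi_{\rm e})$ has mean $J/4$ and variance at most $J/8$. By Chebyshev's inequality, both are at least $J/8$ with probability at least $1-16/J\ge0.92$.

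The matrices $\Pi_-\Pi_{\rm o}\Pi_-$ and $\Pi_{\rm e}\Pi_+\Pi_{\rm e}$ have these traces, rank at most $J/2$, and eigenvalues in $[0,1]$. Since $q+J/16<J/8$, each then has at least $q+1$ eigenvalues above $1/8$. By \eqref{eq:probe}, their eigenvectors span two subspaces of dimension $q+1$ on which, respectively,
\[
\frac{v^\top Hv}{v^\top Pv}\ge\frac{\Lambda\mu}{192\,\vartheta}\qquad\text{and}\qquad \frac{v^\top Hv}{v^\top Pv}\le\frac{16\mu}{\vartheta}.
\]
The Courant--Fischer formula gives $\cond_q(P)\ge\Lambda/3072$. This event has probability at least $0.87$ under the prior, and hence at least that probability on some fixed problem. \qed

\subsection{Proof of Proposition~\ref{prop:erm}}

Put $\Lambda=100K$ and $n_0=\lfloor\kappa/2\rfloor$. We use one block, with $u$ and $\mathbf e_0$ as above. For each $i\le n_0$, with probability $\mu$ the sample is $x=\mathbf e_i$ and $\ell(t)=\log(1+e^{-t})$. Let $g$ be the inverse of $t\mapsto t(1+e^t)$ on $[0,\infty)$. With probability $\Lambda\mu$ the sample is a probe,
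\[
x=u/\sqrt\Lambda\pm\mathbf e_0/2,\qquad \ell(t)=\log(1+e^{t_1-t}),\qquad t_1=g(1)\sqrt{n_0/\Lambda}.
\]
Otherwise $x=0$. As in Step~2 above, $w_i^*\ge g(1)$, and probes have $t^*-t_1\in[0,1]$. Hence $\ell'(t^*)^2\le h$, so we can take $\nu=1$. Also $H_{00}\ge\Lambda\mu/24$ and $H_{11}\le2\mu$.

Let $a_i$ be the empirical frequency of $\mathbf e_i$ divided by $\mu$. If the probe terms are dropped from $R_m$, its minimizer $w^\circ$ has $w_i^\circ=g(a_i)$ and $w_0^\circ=0$. The function $g$ is $\frac12$-Lipschitz and has $g''<0$, so
\[
g(a)\le g(1)+g'(1)(a-1)-c\min\{(a-1)^2,1\}.
\]
For $m\ge\kappa$, the variable $a_i$ has mean $1$, variance at least $\kappa/(2m)$, and fourth central moment at most $C(\kappa/m)^2$. The Paley--Zygmund inequality gives $\E\min\{(a_i-1)^2,1\}\ge c\kappa/m$. Hence $\E\,u^\top w^\circ\le\sqrt{n_0}\,(g(1)-c\kappa/m)$. Changing one sample moves $u^\top w^\circ$ by at most $\kappa/(m\sqrt{n_0})$. By the Efron--Stein inequality, its variance is at most $2$.

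With probability at least $0.8$, the variable $u^\top w^\circ$ exceeds its mean by at most $5$, and the fraction of probes is at most $10\Lambda\mu$. Strong convexity then gives $\|w_m^*-w^\circ\|\le10\Lambda$. If $c_K$ is small, every probe satisfies
\[
x^\top w_m^*-t_1\le-\frac{c\kappa^{3/2}}{m\sqrt\Lambda}+5+10\Lambda\le-\log(10\Lambda).
\]
So $P=\nabla^2R_m(w_m^*)$ has $P_{00}\le2\mu$ and $P_{11}\ge\mu$. Therefore $\cond_0(P)\ge\Lambda/96>K$. \qed

\subsection{Proof of Theorem~\ref{thm:curve}}

The lower bound follows from Proposition~\ref{prop:lower}, since $L\le C\lambda$ and $\cond_q\ge1$.

For the upper bound, take $p=\lceil C\lambda\rceil$ and $\alpha^2=Cp^3\nu\kappa/m$. With suitable constants, \eqref{eq:param} holds and Algorithm~\ref{alg} uses at most half of the samples. Let $\hat H$ be the empirical Hessian at $\hat w$ on the remaining samples. Set
\[
Q=\frac{\alpha^{2k}r}{q+1},\qquad P=\hat H+Q\mu I .
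\]
Apply Proposition~\ref{prop:hess} with $\theta=1$, and \eqref{eq:hessconc} at $\hat w$. With probability at least $0.9$,
\[
H\preceq C(\hat H+M),\qquad \hat H\preceq C(H+M),\qquad \tr M\le C(q+1)Q\mu .
\]
Consider the orthogonal complement of the top $q$ eigenvectors of $M$. On this subspace, as quadratic forms, $M\preceq CQ\mu I$. Since $\mu I\preceq H$, it follows that $H\preceq CP$ and $P\preceq C(1+Q)H$ there. The Courant--Fischer formula gives $\lambda_{q+1}\le C$ and $\lambda_{d-q}\ge c/(1+Q)$. \qed

\subsection{Proof of Theorem~\ref{thm:adaqn}}

BFGS is invariant under affine changes of variables, so we work with $v=H^{1/2}(w-w^*)$. The features become $\tilde x=H^{-1/2}x$, with $\|\tilde x\|^2\le\kappa$. Fix $\theta=\epsilon_0/(13B)$. Below, $n$ and $n'$ range over $m_0,2m_0,\dots,N$.

\paragraph{Part (a).}
Let $g_n=\nabla R_n(0)$. It is an average of independent centered vectors of norm at most $2\sqrt\kappa$. Their covariance is at most $\nu I$ and has trace at most $\nu r$. Put $\alpha_n=C\sqrt{\nu\kappa\lambda/n}$ and $\beta_n=C\sqrt{\nu r\lambda/n}$. By Lemma~\ref{lem:conc}(a) and a union bound, with probability at least $0.99$, for all $n$,
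\[
\|\nabla^2R_n(0)-I\|\le\alpha_n,\qquad \|g_n\|\le\beta_n,\qquad \max_{i\le N}|\tilde x_i^\top g_n|\le\alpha_n .
\]
For the last bound we condition on sample $i$, whose own contribution is at most $2\kappa/n$.

Put $\varrho_n=\min\{\theta/\sqrt\kappa,\sqrt{\nu r/n}\}$. The condition on $m_0$ ensures that $\alpha_{m_0}\le\theta$ and $\varrho_{m_0}^2\ge1/m_0$. It also makes the ratio $\alpha_{m_0}\beta_n/\varrho_n$ smaller than any prescribed constant, for all $n$. The convex set
\[
\cV=\Big\{v:\ \|v\|\le3\beta_{m_0},\ \max_{i\le N}|\tilde x_i^\top v|\le3\theta\Big\}
\]
contains $0$ and the ball of radius $2\varrho_n$ about $-g_n$, for every $n$.

At $v\in\cV$, the curvature of sample $i$ is $h_i(1+c_i\tilde x_i^\top v)$ with $|c_i|\le2B$. Also $\frac1n\sum_{i\le n}h_i\tilde x_i\tilde x_i^\top\preceq2I$. Hence $\|\nabla^2R_n(v)-I\|\le13B\theta=\epsilon_0$. For a unit vector $y$, the Cauchy--Schwarz inequality gives
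\[
\Big|\frac1n\sum_{i\le n}h_ic_i(\tilde x_i^\top v)(\tilde x_i^\top g_{n'})(\tilde x_i^\top y)\Big|\le4B\alpha_{n'}\|v\| .
\]
Since $\alpha_{n'}\beta_{m_0}=\alpha_{m_0}\beta_{n'}$, we obtain a sharper bound in the directions $g_{n'}$:
\begin{equation}\label{eq:sharp}
\|(\nabla^2R_n(v)-I)g_{n'}\|\le13B\,\alpha_{m_0}\beta_{n'}\qquad\text{for }v\in\cV .
\end{equation}
Integrating along the segment from $0$ to $-g_n$ gives $\|\nabla R_n(-g_n)\|\le13B\alpha_{m_0}\beta_n$. The function $R_n$ is convex, and $\frac12$-strongly convex on $\cV$. So its minimizer $v_n^*$ satisfies $\|v_n^*+g_n\|\le\varrho_n/10$.

We prove by induction that the phase outputs satisfy $\|v_n-v_n^*\|\le\varrho_n$. For $n=m_0$, every point farther than $\varrho_{m_0}$ from $v^*_{m_0}$ has suboptimality above $\varrho_{m_0}^2/4\ge1/(4m_0)$.

For the inductive step, put $P=\nabla^2R_{m_0}(v_{m_0})$. Let $A$ be the average of $\nabla^2R_n$ on the segment from $v_n^*$ to $v_{n/2}$, which lies in $\cV$. The first iterate $v'$ of the phase satisfies
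\[
v'-v_n^*=P^{-1}(P-A)(v_{n/2}-v_n^*).
\]
Since $\varrho_{n/2}\le\sqrt2\varrho_n$, the vector $v_{n/2}-v_n^*$ is within $2\varrho_n$ of $g_n-g_{n/2}$. Applying \eqref{eq:sharp} to both $P$ and $A$ gives
\[
\|v'-v_n^*\|\le C\alpha_{m_0}\beta_n+8\epsilon_0\varrho_n\le\varrho_n .
\]
By Lemma~\ref{lem:bfgs}, the next two steps do not increase this distance. This completes the induction, and shows that $R_n(v_n)-R_n(v_n^*)\le\varrho_n^2\le\nu r/n$.

Finally, $\E\|g_N\|^2\le\nu r/N$. By Markov's inequality and Lemma~\ref{lem:conc}(a), with probability at least $0.98$ we have both $\|g_N\|^2\le100\nu r/N$ and $\mathbb P_z(|\tilde x^\top g_N|>\alpha_N)\le1/\kappa$. Samples with $|\tilde x^\top g_N|\le\alpha_N$ have curvature at most $3h$ along the segment from $0$ to $v_N$. The other samples contribute at most $I$ to $\nabla^2R$. Hence $\nabla^2R\preceq4I$ on that segment, and the excess risk is at most $2\|v_N\|^2\le C\nu r/N$.

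\paragraph{Part (b).}
The condition on $m_0$ makes $\alpha\le\theta$, and makes $\alpha^{2k}r$ smaller than any prescribed constant. Write $\hat w=w^*+\xi+e$. By \eqref{eq:excess}, $\E\|e\|^2\le C\alpha^{2k}r$. When $\|e\|\le1$, Lemma~\ref{lem:sc} gives $\|e\|_H^2\le C(R(w^*+e)-R(w^*))$. Thus, by Markov's inequality, with probability at least $0.95$,
\[
\|e\|\le\theta/2,\qquad \|\hat w-w^*\|_H^2\le C\alpha^2\mu r,\qquad \E_z\big[(x^\top\xi)^2\mathbf 1\{|x^\top\xi|>\alpha/2\}\big]\le C2^{-p}.
\]
Condition on an outcome of the initialization for which these bounds and those of Proposition~\ref{prop:hess} hold.

Let $\tilde R_n$ be the empirical risk of the extended losses, in the variable $v$. Everywhere, $\tilde\ell''$ is within a factor $e^{B\theta}$ of $\ell''(x^\top\hat w)$. By Proposition~\ref{prop:hess} and \eqref{eq:hessconc}, with probability at least $0.99$ we have $\|\nabla^2\tilde R_n-I\|\le\epsilon_0$ on all of $\mathbb R^d$, for every $n$. The minimizer of $\tilde R_n$ then has norm at most $2\|\nabla\tilde R_n(0)\|$. Lemma~\ref{lem:bfgs} gives
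\begin{equation}\label{eq:phase}
\|v_n\|\le\tfrac18\|v_{n/2}\|+3\|\nabla\tilde R_n(0)\| .
\end{equation}

Both $\ell''$ and $\tilde\ell''$ lie in $[0,1]$, so
\[
|\tilde\ell'(t^*)-\ell'(t^*)|\le\big(|x^\top(\hat w-w^*)|-\theta\big)_+\le|x^\top\xi|\,\mathbf 1\{|x^\top\xi|>\alpha/2\}.
\]
Hence $\E\|\nabla\tilde R_n(0)\|^2\le2\nu r/n+C\kappa2^{-p}\le3\nu r/n$. Unroll \eqref{eq:phase} and apply Markov's inequality to the resulting geometric sum. Outside a further event of probability $0.01$,
\[
\|v_N\|\le(m_0/N)^3\|v_{m_0}\|+C\sqrt{\nu r/N}.
\]
Since $\|v_{m_0}\|^2\le C\lambda^3\nu r/m_0$ and $N\ge m_0\lambda$, this gives $\|w_N-w^*\|_H^2\le C\nu r/N$. If $N\ge\nu\kappa r$, then $\|w_N-w^*\|\le C$, and Lemma~\ref{lem:sc} bounds the excess risk by $C\|w_N-w^*\|_H^2$.

In both parts, each phase needs three full gradients, and $3(2m_0+4m_0+\dots+N)\le6N$. \qed

\section{Analysis of the parameters $\nu$ and $r$}\label{app:param}

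If $|\ell'(t^*)|\le1$, the rest of Assumption~\ref{as:2} always holds with $\nu=\kappa$ and $r=\min\{d,\kappa\}$. Indeed, $\Sigma\preceq I\preceq\kappa H$, and both $\Sigma$ and $\E[hxx^\top]$ have trace at most one.

For logistic regression, $\nu$ is a constant unless the optimal model is badly overconfident. Let $\varpi=1/(1+e^{|t^*|})$ be the probability that the model assigns to the less likely label, so that $h=\varpi(1-\varpi)$. Suppose the true conditional probability of that label is at most $a\varpi$. Then
\[
\E[\ell'(t^*)^2\mid x]\le\varpi^2+a\varpi(1-\varpi)^2\le(1+a)h .
\]
Thus we can take $\nu=\min\{1+a,\kappa\}$ and $r=\max\{1,\tr(H^{-1}\E[hxx^\top])\}$. No bound on the predictions $t^*$ is needed.

\end{document}
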